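# A Cube-Root Law for Black-Box Newton-Type Kernel Selection in Kernel Fisher Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In kernel Fisher discriminant analysis (KFDA), the best convex combination of $p$ kernels can be found by an interior-point method, each of whose Newton steps factors a regularized Gram matrix. We ask how many such steps are needed. We consider black-box methods that, in one step, choose kernel weights, apply the resulting inverse to polynomially many vectors generated from the class labels, and observe exact inner products. This gives access to derivatives of every fixed order. We show that after $T$ steps any such method, even a randomized one, can miss the optimal Fisher discriminant ratio by a factor $\Omega(p/(T\log p)^3)$, on a training set of size polynomial in $p$. We also give a deterministic method that reaches relative accuracy $\epsilon$ in $O(p^{1/3}\log^3(p/\epsilon))$ steps, solving a quadratic program in $O(p)$ variables at each. In this model, the factor $\sqrt p$ of interior-point theory can therefore be improved to $p^{1/3}$ and no further, up to logarithmic factors.

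## 1. Introduction

Kim, Magnani and Boyd (2006) showed that maximizing the Fisher discriminant ratio (FDR) over convex combinations of $p$ kernels is a convex problem. They proposed solving it by an interior-point method. When the number $m$ of examples is large, the cost of a Newton step is dominated by factoring one $m\times m$ matrix, from which the gradient and the full Hessian follow.

The standard analysis of path-following methods gives $O(\sqrt p\log(p/\epsilon))$ Newton steps for relative accuracy $\epsilon$ (Nesterov & Nemirovsky, 1994). Reweighting and acceleration methods for closely related problems replace $\sqrt p$ by $p^{1/3}$, at the price of a power of $1/\epsilon$ (Ene & Vladu, 2019; Manoj & Patel, 2026).

In this paper we determine the number of steps, up to logarithmic factors, for a class of black-box methods defined in §2. The main contribution is a lower bound of order $p^{1/3}/\log p$, already for a constant-factor approximation. It holds for randomized methods that use exact arithmetic, full Hessians, and polynomially many right-hand sides per step. We complement it with a method in the same class whose step count is $p^{1/3}$ times a power of $\log(p/\epsilon)$.

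The difficulty in the lower bound is that the FDR is a rational function of the weights. Lower bounds for randomized methods usually use functions that ignore their hidden parameters on an open set, which a rational function cannot do. We let the hidden parameters affect every answer, and show that a small change in other random parameters reproduces their effect exactly.

### 1.1. Outline

We describe the class of methods and state the results in §2. We prove the lower bound in §3 and give the matching method in §4. We discuss related work in §5 and conclude in §6. Two derivations are deferred to the appendices.

### 1.2. Notation and Definitions

The two classes have $m_+,m_-\ge1$ examples, with $m=m_++m_-$. The vector $a\in\mathbb R^m$ equals $1/m_+$ on the positive class and $-1/m_-$ on the negative class. The matrix $J$ is block diagonal, with blocks $m_\pm^{-1/2}(I-\mathbf 1\mathbf 1^T/m_\pm)$. Its range has dimension $m-2$ and is orthogonal to $a$ and $\mathbf 1$.

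The kernels have Gram matrices $G_1,\dots,G_p\succeq0$, with $p\ge2$, and we write $G(\theta)=\sum_i\theta_iG_i$. The simplex is $\{\theta\succeq0\mid\mathbf 1^T\theta=1\}$, and $\mathcal D=\{z\in\mathbb R^p\mid z\succeq0,\ \mathbf 1^Tz\le1\}$. Unit vectors are denoted $e_i$.

## 2. Black-Box Kernel Selection

### 2.1. Setup

Fix a regularization parameter $\lambda>0$. The formula of Kim et al. (2006) for the maximum FDR achievable with $G(\theta)$ can be written as

$$F(\theta)=\frac1\lambda\min_\beta\left[(a-J\beta)^TG(\theta)(a-J\beta)+\lambda\|\beta\|^2\right].\tag{1}$$

We let $F^\star$ be the maximum of $F$ over the simplex. With

$$R(\theta)=J(\lambda I+JG(\theta)J)^{-1}J,$$

the discriminant has coefficient vector $\alpha=(a-R(\theta)G(\theta)a)/\lambda$, and

$$F=a^TG(\theta)\alpha,\qquad \frac{\partial F}{\partial\theta_i}=\lambda\alpha^TG_i\alpha,\qquad \frac{\partial^2F}{\partial\theta_i\partial\theta_j}=-2\lambda\alpha^TG_iR(\theta)G_j\alpha.\tag{2}$$

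### 2.2. Black-Box Methods

A *black-box method* keeps a list of vectors $v_j\in\mathbb R^m$, which at first contains only $a$. In one *step*, it chooses any $\theta\succeq0$ and appends vectors of the form

$$R(\theta)\sum_{i,j}c_{ij}G_iv_j.\tag{3}$$

Here the $v_j$ were on the list before the step, and the real coefficients $c_{ij}$ are chosen separately for each new vector. The method is then told the exact value of $v^TG_iv'$, for every $i$ and all $v,v'$ on the list.

The method has no other access to the Gram matrices. Its choices, and its final output $\hat\theta$ in the simplex, are arbitrary measurable functions of earlier answers and of a random seed. Its *width* is the largest number of vectors appended in a step.

By (2), one step gives the value and gradient of $F$. A second step, of width $p$, gives the Hessian. Differentiating further, we see that all derivatives up to order $n$ take $\lfloor n/2\rfloor+1$ steps of width at most $p^{\lfloor n/2\rfloor}$.

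The class thus contains barrier methods applied to $F$, and gradient, cutting-plane and tensor methods. It does not contain methods that read entries of the $G_i$ or multiply them by outside vectors, such as general-purpose semidefinite programming solvers.

### 2.3. Main Results

**Lower bound.** *For every $c\ge1$ there is a constant $C$ with the following property. Let $\lambda>0$, $T\ge1$ and $m\ge p^C$, with any class sizes. For every randomized black-box method with $T$ steps and width at most $p^c$, there are Gram matrices $G_1,\dots,G_p$ of equal trace such that, with probability at least $1-2/p$,*

$$F(\hat\theta)\le\frac{C(T\log p)^3}{p}\,F^\star.\tag{4}$$

The kernels in this statement are specified by their Gram matrices. We do not claim that they are Gaussian, and their common trace is part of the construction.

**Upper bound.** *For $0<\epsilon\le1/2$, there is a deterministic black-box method of width $2p+1$ that, for all Gram matrices and all $\lambda>0$, finds $\hat\theta$ with $F(\hat\theta)\ge(1-\epsilon)F^\star$ in*

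$$O\big(p^{1/3}\log^3(p/\epsilon)\big)\tag{5}$$

*steps. A step costs $O(m^3+pm^2+p^2m)$ operations, plus the exact solution of one convex quadratic program with $O(p)$ variables and constraints.*

## 3. Lower Bound via a Hidden Ladder

We may assume that $p\ge1000$ and $T\le p^{1/3}$, since otherwise (4) is trivial for large $C$.

### 3.1. From Matrix Pencils to Kernels

Consider a symmetric pencil $M(z)=M_0+\sum_iz_iM_i$, with rows indexed by $0,\dots,d$. We call it *admissible* if, for all $z\in\mathcal D$, it is positive semidefinite and its block on the indices $1,\dots,d$ is positive definite. Its Schur complement is

$$\varphi(z)=\min\{x^TM(z)x\mid x_0=1\}.$$

We show that, for $m\ge d+2$, there are Gram matrices of equal trace with

$$\lambda F(\theta)=(1+\mathbf 1^T\theta)\,\varphi\!\left(\frac{\theta}{1+\mathbf 1^T\theta}\right)-\varphi(0).\tag{6}$$

Completing the square gives $x^TM_0x=\varphi(0)x_0^2+\|Kx\|^2$, where $x\mapsto(x_0,Kx)$ is invertible. Let $\Pi\in\mathbb R^{d\times m}$ have orthonormal rows in the range of $J$. There is a linear map $\Lambda$ such that $x=\Lambda(x_0a-J\beta)$ has zeroth entry $x_0$ and satisfies $Kx=\sqrt\lambda\,\Pi\beta$. Put $G_i=\Lambda^TM(e_i)\Lambda$. Then

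$$\begin{aligned}&(x_0a-J\beta)^TG(\theta)(x_0a-J\beta)+\lambda\|\beta\|^2\\&\qquad=x^T\Big(M_0+\sum_i\theta_iM(e_i)\Big)x-\varphi(0)x_0^2+\lambda\|(I-\Pi^T\Pi)\beta\|^2,\end{aligned}$$

which gives (6). We equalize the traces by adding nonnegative multiples of $\mathbf 1\mathbf 1^T$. This changes neither $F$ nor any answer, since all list vectors are orthogonal to $\mathbf 1$.

### 3.2. Answers as Divided Differences

The answers are noncommutative divided differences of $\varphi$. This calculus is standard (Kaliuzhnyi-Verbovetskyi & Vinnikov, 2014), and we derive the part we need.

A *path* of length $n$ is a sequence $(z^0,i_1,z^1,\dots,i_n,z^n)$ of points of $\mathcal D$ and indices in $\{1,\dots,p\}$. An *array* $f$ assigns a number to each path. Arrays are multiplied by the rule

$$(fg)[z^0,\dots,z^n]=\sum_{j=0}^nf[z^0,\dots,z^j]\,g[z^j,\dots,z^n].$$

Constants are supported on paths of length zero. The *letter* $X_i$ has $X_i[z]=z_i$ and $X_i[z,i,z']=1$, and is zero otherwise. Reversing paths defines $f^*$, with $(fg)^*=g^*f^*$. We call $f$ *symmetric* if $f^*=f$.

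If a pencil $M$ is invertible on $\mathcal D$, then $M(X)$ has the inverse

$$M(X)^{-1}[z^0,i_1,\dots,z^n]=(-1)^nM(z^0)^{-1}M_{i_1}M(z^1)^{-1}\cdots M_{i_n}M(z^n)^{-1}.\tag{7}$$

Let $\mathcal A$ be the algebra generated by the letters and the entries of such inverses. The Schur complement $\varphi$ of an admissible pencil becomes a symmetric element of $\mathcal A$. We use the submultiplicative norm

$$\|f\|=\sum_{n\ge0}p^{-7n}\sum_{i_1,\dots,i_n}\ \sup_{z^0,\dots,z^n}|f[z^0,i_1,\dots,z^n]|.$$

We write $\|f\|_Y$ when the points are restricted to a set $Y$, and $\|f\|_{\mathbf z}$ when they must form a subsequence of a sequence $\mathbf z$. Both are submultiplicative. We say that $f$ *vanishes on* $\mathbf z$ if $\|f\|_{\mathbf z}=0$. For a polynomial $P$ in the letters, $|P|$ is the sum of the absolute values of its coefficients, so $\|P\|\le2^{\deg P}|P|$.

*Interpolation.* For $f\in\mathcal A$ and $\mathbf z=(z^1,\dots,z^n)$, there is a polynomial $P$ of degree less than $n$ such that

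$$f-P\text{ vanishes on }\mathbf z,\qquad |P|\le p^{8n}\|f\|_{\mathbf z}.\tag{8}$$

To see this, fix $z$ and define $f_i[\,\cdot\,]=f[z,i,\,\cdot\,]$. Then $f_i\in\mathcal A$ and

$$f=f[z]+\sum_i(X_i-z_i)f_i.$$

This holds for letters, holds for inverses by the resolvent identity, and is preserved by sums and products.

Applying it at $z^1,\dots,z^n$ in turn gives Newton's formula. The polynomial part has $|P|\le(2p^7)^n\|f\|_{\mathbf z}$. Each remainder term begins with $(X_{i_1}-z^1_{i_1})\cdots(X_{i_n}-z^n_{i_n})$, and this product vanishes on $\mathbf z$. Indeed, its $j$th factor is zero on the one-point path $z^j$. By induction, a nonzero term in the product rule is past position $j$ after $j$ factors, which is impossible for $j=n$.

*Evaluation.* A *tuple over* $\mathbf z$ is a tuple $Z=(Z_1,\dots,Z_p)$ of block upper triangular matrices in which the $j$th diagonal block of $Z_i$ is $z^j_iI$. Regard the entries of $Z_i$ above these blocks as weighted edges labeled $i$, and attach to each vertex the point of its block.

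Define $f(Z)_{rr'}$ as the sum, over directed paths from $r$ to $r'$, of the value of $f$ times the product of the edge weights. This map is an algebra homomorphism that sends $X_i$ to $Z_i$. It sends $f$ to zero if $f$ vanishes on $\mathbf z$.

Suppose a method has made $t\ge1$ steps, at $\theta^1,\dots,\theta^t$. Put $z^q=\theta^q/(1+\mathbf 1^T\theta^q)$ and

$$\mathbf z=(0,z^1,\dots,z^t,z^t,\dots,z^1,0).\tag{9}$$

We claim that *all answers so far are linear functions of $\varphi(Z)$, for a tuple $Z$ over $\mathbf z$ of size at most $D=\lceil2p^{3c+4}\rceil$.* Both $Z$ and the linear functions are determined by the choices of the method.

Apply the same calculus to $\lambda F$, with points in $\mathbb R^p_+$. On a path of length $n\ge1$ from $0$ to $0$, formula (7) gives the value

$$(-1)^{n-1}a^TG_{i_1}RG_{i_2}\cdots RG_{i_n}a,$$

with the factors $R$ taken at the interior points.

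Form a graph on the list vectors. Attach the point $0$ to $a$, and $\theta^q$ to each vector made in step $q$. For each vector (3), draw an edge into it from $v_j$, with label $i$ and weight $-c_{ij}$. Take a reversed copy of this graph, and join $v$ to the copy of $v'$ by an edge with label $i$ and weight one. The sum over paths from $a$ to its copy is then $v^TG_iv'$.

The direct sum over all $(v,i,v')$ is a tuple $Z'$ of size at most $D$, and the answers are off-diagonal entries of $\lambda F(Z')$. Put $S=I+\sum_iZ'_i$ and $Z_i=S^{-1}Z'_i$. Then $Z$ is a tuple over $\mathbf z$, and

$$M_0\otimes I+\sum_iM(e_i)\otimes Z_i'=(I\otimes S)\Big(M_0\otimes I+\sum_iM_i\otimes Z_i\Big).$$

Taking Schur complements gives $\lambda F(Z')=S\varphi(Z)-\varphi(0)I$, which proves the claim.

### 3.3. The Random Ladder

We first describe the noise. A *gadget* is a pencil

$$W(z)=I+\tau\sum_{j=1}^n\ell_j(z)(e_{j-1}e_j^T+e_je_{j-1}^T),$$

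with rows indexed by $0,\dots,n$. Here $0\le\tau\le1/4$, and the $\ell_j$ are linear forms with coefficients in $[-1,1]$. Thus $W\succeq I/2$ on $\mathcal D$.

The two forms $4x^2-2x(e_0\pm e_n)^Ty+y^TWy$ are nonnegative. Let $\psi^\pm\in\mathcal A$ be their Schur complements after eliminating $y$. By (7), $\|\psi^\pm\|\le20$. Also $\psi^--\psi^+=2\chi$, where

$$\chi=(W^{-1})_{0n}+(W^{-1})_{n0}.$$

Polynomially many gadgets suffice to imitate symmetric polynomials. More precisely, there are $B\le p^{O(c)}$ gadgets, each of size at most $2T+3$, with the following property. For every tuple $Z$ as in §3.2 with $t\le T$, and every polynomial $P$ of degree at most $n\le2T+2$, there is $\zeta\in\mathbb R^B$, linear in $P$, with

$$\sum_b\zeta_b\chi_b(Z)=(P+P^*)(Z),\qquad\|\zeta\|_1\le p^{6n+1}|P|.\tag{10}$$

The derivation is in Appendix A. Put $\sigma=1/(80Bp^6)$, and for $\xi\in(-2,2)^B$ define

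$$N_\xi=\sigma\sum_b\big[(2+\xi_b)\psi_b^-+(2-\xi_b)\psi_b^+\big]=N_0+2\sigma\sum_b\xi_b\chi_b.$$

This is nonnegative on $\mathcal D$, and $\|N_\xi\|\le p^{-6}$.

Let $L=\lceil\log_2(p^{140}B/\sigma)\rceil=O(\log p)$ and $k=(T+1)L$. We may assume $k^3\le p$, since otherwise (4) is again trivial. The *ladder* has nodes $0,\dots,k$, with $x_k=0$, and the quadratic form

$$\sum_{s=0}^{k-1}(1+N_{\xi^s}(z))\,x_s^2+\frac p2\sum_{e=1}^kz_{\pi_e}(x_{e-1}-x_e)^2.\tag{11}$$

The hidden indices $\pi_e$ are independent and uniform in $\{1,\dots,p\}$. The noise vectors $\xi^s$ are independent and uniform in $[-1,1]^B$. Writing each $N_{\xi^s}x_s^2$ with its own auxiliary variables $y$, we obtain an admissible pencil of size $p^{O(c)}$.

We call a point $z$ *light beyond $s$* if

$$\prod_{e\in I}(pz_{\pi_e}/2)\le p^3\,2^{-|I|}\quad\text{for every interval }I\subseteq\{s+1,\dots,k\}.\tag{12}$$

Each factor has mean at most $1/2$. By Markov's inequality and a union bound, a point chosen independently of $\pi_{s+1},\dots,\pi_k$ fails (12) with probability at most $k^2/p^3\le p^{-2}$.

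We next show that light outputs are poor. Suppose $\hat\theta/2$ is light beyond $TL$. Since $2^L\ge p^3$, one of the last $L$ edges has coefficient at most one. Set $x_s=1$ before that edge and $x_s=0$ after it. This gives $\varphi(\hat\theta/2)\le2k+1$, so $\lambda F(\hat\theta)\le6k$.

Now let $\theta$ be the empirical distribution of $\pi_1,\dots,\pi_k$. At $z=\theta/2$, every edge has coefficient at least $p/(4k)$, so $\varphi(\theta/2)\ge1+p/(4k^2)$. As $\varphi(0)\le2$, we get $\lambda F^\star\ge p/(2k^2)$. Therefore

$$F(\hat\theta)\le(12k^3/p)\,F^\star.\tag{13}$$

It remains to show that the output is light with high probability.

### 3.4. Masking the Hidden Indices

Let $\varphi_s$ be the Schur complement, at node $s$, of the part of the ladder on the nodes $s,\dots,k$. We use primes for the *truncated* ladder, in which the edges $e>tL$ are deleted. It does not depend on the corresponding indices $\pi_e$.

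Let $s<s'\le tL$, and suppose that the two ladders have the same noise at the nodes $s,\dots,s'-1$. Let $Y$ be the set of points that are light beyond $s$. In Appendix B we show that

$$\varphi_s-\varphi'_s=U'^*(\varphi_{s'}-\varphi'_{s'})\,U,\tag{14}$$

where $U,U'\in\mathcal A$ depend only on the noise at nodes after $s$, and

$$\|U\|,\|U'\|\le p^6,\qquad\|U\|_Y,\|U'\|_Y\le p^62^{-(s'-s)}.\tag{15}$$

We also show there that $\|\varphi_{tL}-\varphi'_{tL}\|\le p^7$ when the two ladders have the same noise.

Fix $\pi$ and a tuple $Z$ as in §3.2. Suppose that $z^q$ is light beyond $(q-1)L$ for each $q\le t$. We show that *there is an injective, volume-preserving map $\xi\mapsto\xi'$, which moves each coordinate by at most $1/(Bp^2)$, such that*

$$\varphi^{\xi}(Z)=\varphi'^{\,\xi'}(Z).\tag{16}$$

We alter the noise of the truncated ladder at the nodes

$$s_j=(t+1-2^j)L,\qquad j=1,\dots,r,$$

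where $2^r\le t+1<2^{r+1}$. Put $s_0=tL$.

For $j<r$, let $\mathbf z_j$ be the central part of (9) formed by the $z^q$ with $(q-1)L>s_{j+1}$. Let $\mathbf z_r=\mathbf z$. Each $\mathbf z_j$ is a palindrome of length at most $2^{j+2}$, and $\mathbf z_0$ is empty. For $j<r$, the points of $\mathbf z$ outside $\mathbf z_j$ are light beyond $s_{j+1}$.

We maintain a symmetric $E_j\in\mathcal A$ such that, after the $j$th alteration,

- $E_j(Z)=(\varphi_{s_j}-\varphi'_{s_j})(Z)$;
- $E_j$ vanishes on $\mathbf z_j$;
- $\|E_j\|_{\mathbf z}\le p^7$.

We start with $E_0=\varphi_{s_0}-\varphi'_{s_0}$. Given $E_{j-1}$, apply (14) with $s=s_j$ and $s'=s_{j-1}$. By (14) and its adjoint, the current difference at $s_j$ has the same value at $Z$ as the symmetric element

$$\tilde E=\tfrac12\big(U'^*E_{j-1}U+U^*E_{j-1}U'\big).$$

Expand either product along a path through $\mathbf z$. In a nonzero term, the middle piece of the path is not contained in $\mathbf z_{j-1}$. It therefore starts to the left of $\mathbf z_{j-1}$ or ends to the right of it. In the first case the whole left piece consists of light points, and in the second case the whole right piece does. Since $s_{j-1}-s_j=2^{j-1}L$, the bounds (15) give

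$$\|\tilde E\|_{\mathbf z}\le p^{20}\,2^{-2^{j-1}L}.$$

Let $P$ interpolate $\tilde E$ on $\mathbf z_j$, as in (8), and let $\zeta$ be given by (10). Add $\zeta/(4\sigma)$ to the noise at node $s_j$ of the truncated ladder. This adds $(P+P^*)(Z)/2$ to $\varphi'_{s_j}(Z)$, so we set

$$E_j=\tilde E-(P+P^*)/2.$$

This element vanishes on $\mathbf z_j$, because $\mathbf z_j$ is a palindrome. If $n\le8\cdot2^{j-1}$ is the length of $\mathbf z_j$, then

$$\|E_j\|_{\mathbf z}\le(1+p^{9n})\|\tilde E\|_{\mathbf z}\le1,$$

$$\|\zeta\|_1\le p^{14n+1}\|\tilde E\|_{\mathbf z}\le(p^{133}2^{-L})^{2^{j-1}}\le\frac{\sigma}{Bp^7}.$$

This completes the induction, and bounds the change in the noise.

At the end $E_r$ vanishes on $\mathbf z$, so $E_r(Z)=0$. If $s_r>0$, one more use of (14) carries this equality to node $0$. This proves (16).

The shift at each node depends only on the noise at later nodes. The map $\xi\mapsto\xi'$ is therefore a composition of shears, which is injective and preserves volume.

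### 3.5. Adaptive Methods

The tuple $Z$ depends on earlier answers, so (16) does not immediately compare two runs of a method. To compare them, we add to $\xi^0$ an independent centered Gaussian vector $\gamma$. Its variance is positive, but small enough that $\|\gamma\|_\infty<1$ with probability at least $1-1/p$. On this event the pencil is admissible and (13) holds. Off it, we still compute answers from $\varphi$ as in §3.2.

Fix the seed of the method, and let $y$ be its record of answers after $t$ steps. Suppose the answers are computed from $h+2\sigma\sum_b\gamma_b\chi_b$, where $h\in\mathcal A$ is symmetric.

By (8) and (10), $h(Z)$ lies in the span of the $\chi_b(Z)$. So for fixed choices the answers are jointly Gaussian, with a covariance and a support that do not depend on $h$.

Now condition on one step at a time, and multiply the ratios of the conditional densities. We find that the law of $y$ has a density with respect to its law for $h=0$. This density is the ratio of the two joint Gaussian densities for the choices actually made. It therefore has the form $\rho(y,h(Z))$, where $Z$ is determined by $y$.

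Regard $\hat\theta/2$ as the point $z^{T+1}$. Call $z^q$ *good* if it is light beyond $(q-1)L$. Let $\Xi$ be the event that every coordinate of $\xi$ is at most $1-1/(Bp^2)$ in absolute value. It fails with probability at most $k/p^2$.

Fix $\pi$, and a record $y$ for which $z^1,\dots,z^t$ are good. The map in (16) sends $\Xi$ into the unit cube, so

$$\mathbf E_\xi\big[1_\Xi\,\rho(y,\varphi^\xi(Z))\big]\le\mathbf E_\xi\big[\rho(y,\varphi'^{\,\xi}(Z))\big].$$

Integrate this over those records for which $z^{t+1}$ is the first bad point. The probability that $\Xi$ holds and $z^{t+1}$ is the first bad point is then at most the probability that $z^{t+1}$ is bad in a run on the truncated ladder.

In that run, $z^{t+1}$ is independent of the $\pi_e$ with $e>tL$. On average over $\pi$, it is thus bad with probability at most $p^{-2}$. The same bound holds for $z^1$, which is chosen before any answer.

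Summing over $t$, the probability that some point is bad is at most $(k+T+1)/p^2\le1/p$. With probability at least $1-2/p$, the pencil is therefore admissible and (13) holds. Averaging over the seed and then fixing $\pi$, $\xi$ and $\gamma$, we obtain (4).

## 4. A Matching Method via Quadratic Programming

### 4.1. Reduction to a Test

Define

$$Q_i(\beta)=(a-J\beta)^TG_i(a-J\beta)+\lambda\|\beta\|^2,\qquad\Phi(w)=\min_\beta\sum_iw_iQ_i(\beta).$$

Then $\Phi$ is positively homogeneous, and equals $\lambda F$ on the simplex. Its maximum $\Phi^\star$ over the simplex is at most $\max_iQ_i(\beta)$, for any $\beta$.

We can write $Q_i=\|A_i\beta-b_i\|^2$, and we put $\|d\|_w^2=\sum_iw_i\|A_id\|^2$. Let $Q_i^{\tilde\beta}$ be the linearization of $Q_i$ at $\tilde\beta$, so that

$$Q_i(\beta)-Q_i^{\tilde\beta}(\beta)=\|A_i(\beta-\tilde\beta)\|^2.$$

Let $\Phi_0$ and $\beta_0$ be the value and minimizer for uniform weights. Then $\Phi_0\le\Phi^\star\le p\Phi_0$ and $Q_i(\beta_0)\le p\Phi_0$. We may assume $\Phi_0>0$.

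Put $\delta=\epsilon/3$. For a level $t\ge\Phi_0$, we give a test that either finds $\theta$ in the simplex with $\Phi(\theta)\ge(1-\delta)t$, or shows that $\Phi^\star\le(1+\delta)t$. Bisection over the levels $\Phi_0(1+\delta)^j$ then needs $O(\log(p/\epsilon))$ tests. It ends within a factor $(1-\delta)/(1+\delta)^2\ge1-\epsilon$ of the optimum. We rescale so that $t=1$.

### 4.2. The Iteration

The test keeps weights $w$, a point $\bar\beta$ and a level $h$, with

$$w_i\big(h-Q_i(\bar\beta)\big)\ge1,\qquad i=1,\dots,p.\tag{17}$$

It starts from $w=\mathbf 1$, $\bar\beta=\beta_0$ and $h=p+1$. It stops when $\Phi(w)\ge(1-\delta)\mathbf 1^Tw$, or when $h\le1+\delta$. Either event completes the test.

Each iteration uses the problem

$$\begin{array}{ll}\text{minimize}&\sum_iw_iQ_i(\beta)+\frac18\sum_i\big(w_i(Q_i^{\tilde\beta}(\beta)-1)+2\big)_+\\\text{subject to}&Q_i^{\bar\beta}(\beta)\le1,\quad i=1,\dots,p.\end{array}\tag{18}$$

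If (18) is infeasible, Farkas' lemma gives $\mu$ in the simplex for which $\sum_i\mu_iQ_i^{\bar\beta}$ is a constant larger than one. Then $\Phi(\mu)>1$, and we stop.

Otherwise, let $\beta$ be the solution. Let $\nu_i\in[0,w_i/8]$ and $\mu_i\ge0$ be the multipliers of $Q_i^{\tilde\beta}$ and $Q_i^{\bar\beta}$, and put $w'=w+\nu+\mu$. Linearizations are lower bounds, so the optimality conditions give

$$\Phi(w')-\mathbf 1^Tw'\ge\sum_iw_i(Q_i(\beta)-1)+\sum_i\nu_i\big(Q_i^{\tilde\beta}(\beta)-1\big).\tag{19}$$

The $i$th term of the last sum is at least $-2\nu_i/w_i\ge-1/4$. Hence, if $\sum_iw_i(Q_i(\beta)-1)\ge p$, we can stop with the weights $w'$.

Starting from $\tilde\beta=\bar\beta$, we solve (18) repeatedly, replacing $\tilde\beta$ by the solution, until $\|\beta-\tilde\beta\|_w\le1$. Let $S=20p^{1/3}$. We *accept* the final $\beta$ if

$$w_i(Q_i(\beta)-1)\le S^2/20\quad\text{for all }i,$$

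and in that case we update

$$(\bar\beta,h)\leftarrow(1-1/S)(\bar\beta,h)+(\beta,1)/S.$$

Whether or not $\beta$ is accepted, we replace $w$ by $w'$.

### 4.3. The Number of Steps

We first check (17). It is preserved when $w$ increases, so only accepted iterations matter.

If $\nu_i<w_i/8$, then $w_i(Q_i^{\tilde\beta}(\beta)-1)\le-2$. Since $\|\beta-\tilde\beta\|_w\le1$, this gives $w_i(1-Q_i(\beta))\ge1$, and (17) follows by convexity.

If $\nu_i=w_i/8$, we use the identity

$$Q_i\Big(\bar\beta+\frac{\beta-\bar\beta}S\Big)=\Big(1-\frac1S\Big)Q_i(\bar\beta)+\Big(\frac1S-\frac1{S^2}\Big)Q_i^{\bar\beta}(\beta)+\frac{Q_i(\beta)}{S^2}.$$

It shows that the new value of $h-Q_i(\bar\beta)$ is at least $(1-1/S-1/20)/w_i\ge0.9/w_i$. As $w_i'\ge9w_i/8$, (17) holds again.

Each accepted iteration multiplies $h-1$ by $1-1/S$. There are thus $O(S\log(p/\epsilon))$ of them.

In a rejected iteration, some $i$ has $w_i(Q_i^{\tilde\beta}(\beta)-1)>S^2/20-1\ge S^2/25$. For this $i$ we have $\nu_i=w_i/8$, so its term in the last sum of (19) is at least $S^2/200$.

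Put $\Gamma(w)=\mathbf 1^Tw-\Phi(w)$, which is initially at most $p$. We sum (19) over the iterations, using $2\nu_i/w_i\le3\log(w_i'/w_i)$. After $n$ rejections,

$$\Gamma(w)+\frac{nS^2}{200}\le p+3\sum_i\log w_i\le p+3p\log\frac{\mathbf 1^Tw}p.$$

Until the test stops, $\Gamma(w)>\delta\mathbf 1^Tw$. This forces $\mathbf 1^Tw=O(p/\delta^2)$. Hence $n=O(p\log(1/\delta)/S^2)=O(p^{1/3}\log(1/\delta))$.

Finally, we count the solutions of (18) within an iteration. Let $\beta^\circ$ solve the problem obtained by replacing $Q_i^{\tilde\beta}$ with $Q_i$. Both objectives remain convex after subtracting $\|\beta\|_w^2$, and they differ by an amount between $0$ and $\|\beta-\tilde\beta\|_w^2/8$. Comparing each at the two minimizers gives

$$2\|\beta-\beta^\circ\|_w^2\le\|\beta-\tilde\beta\|_w^2/8.$$

By the triangle inequality, the distance between successive solutions shrinks by a factor of three each time. Unless we have stopped, every solution has $\sum_iw_iQ_i(\beta)\le2\cdot\mathbf 1^Tw$, so two solutions are at squared distance at most $8\cdot\mathbf 1^Tw$. Thus $O(\log(p/\epsilon))$ solutions suffice.

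### 4.4. Implementation

We show that solving (18) takes one step. Let $\theta=w/\mathbf 1^Tw$ and $H=\lambda I+JG(\theta)J$. Consider the span of the minimizer $H^{-1}JG(\theta)a$ of $\sum_iw_iQ_i$, and the $2p$ vectors

$$\tfrac12H^{-1}\nabla Q_i(\beta)=\beta-H^{-1}J\big(G_i(a-J\beta)+G(\theta)J\beta\big),\qquad\beta\in\{\bar\beta,\tilde\beta\}.$$

A move that is $H$-orthogonal to this span leaves every linearization in (18) unchanged, and increases the quadratic term. So we can restrict (18) to the span, with the same solution and multipliers.

After multiplication by $J$, each spanning vector needs one new list vector of the form (3). For a vector $\beta=H^{-1}Jg$, we also have

$$\lambda\beta^T\beta'=g^TJ\beta'-(J\beta)^TG(\theta)J\beta'.$$

The answers therefore determine the regularization term, and hence all data of the restricted problem. They also give $\Phi(w)$.

Forming these data takes $O(m^3+pm^2+p^2m)$ operations. Multiplying the numbers of tests, iterations and solutions gives (5).

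## 5. Related Work

Kernel learning is commonly solved by interior-point methods (Kim et al., 2006; Ye et al., 2008), or by gradient methods that retrain a single-kernel classifier (Rakotomamonjy et al., 2008). By §4.1, the problem is dual to minimizing a maximum of least-squares losses.

The exponent $1/3$ goes back to the width reduction technique of Christiano et al. (2011), whose idea of charging large violations to a potential we use in §4. Ene and Vladu (2019) solve $\ell_\infty$ regression with $p$ rows in $O(p^{1/3}\epsilon^{-2/3}\log(1/\epsilon)+\epsilon^{-2}\log p)$ reweightings. Manoj and Patel (2026) handle $p$ least-squares losses with $\tilde O(p^{1/3}\epsilon^{-2/3})$ linear solves, and can replace $p$ by the rank when it is smaller.

Our bound (5) removes the power of $1/\epsilon$ by doing more work per factorization. It does not give a faster algorithm for $\ell_\infty$ regression, since (18) already contains a linear program. The inner loop of §4.2 is a standard linearization scheme for composite objectives (Fletcher, 1982).

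Oracle lower bounds based on hidden chains go back to Nemirovsky and Yudin (1983). They have been developed for higher-order methods (Arjevani et al., 2019; Garg et al., 2021), and for ball and proximal oracles (Carmon et al., 2020; Adil et al., 2024). Those constructions range over general convex functions, and do not give functions of the form (1).

Lower bounds for exact matrix-vector products (Simchowitz et al., 2018; Dereziński et al., 2026) concern methods that cannot invert the matrix, whereas each of our steps applies an exact inverse. Todd and Ye (1996) prove a cube-root lower bound for a particular family of interior-point methods, without an oracle model. The selection of gadgets in Appendix A is an instance of the robust hitting set idea (Forbes & Shpilka, 2018).

## 6. Conclusions

We have shown that the worst-case number of black-box steps needed for optimal kernel selection in KFDA is $p^{1/3}$, up to factors polylogarithmic in $p/\epsilon$. This holds for $\epsilon\le1/2$, polynomial width at least $2p+1$, and training sets of sufficiently large polynomial size. Randomization, exact arithmetic and derivatives of higher fixed order do not improve the exponent.

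Two questions remain open. We have not determined the exact dependence on $\log(1/\epsilon)$. Also, the method of §4 reuses vectors from earlier steps, and we do not know whether values, gradients and Hessians of $F$ alone suffice to attain (5).

## A. Derivation of (10)

For a tuple $Z$ and a matrix $\Omega$ of the same size, put

$$u(f)=\operatorname{Tr}\big(\Omega^T(f+f^*)(Z)\big).$$

By padding, we may take the size to be $D$. Fix a degree $1\le n\le2T+2$, and let $X^\omega$ range over the $p^n$ monomials of that degree.

We first choose the linear forms. Let $\ell_1,\dots,\ell_n$ have independent coefficients, uniform in $[-1,1]$. Start from the monomial with the largest $|u(X^\omega)|$, and replace its letters by the $\ell_j$ one at a time.

The new value is the old value times a uniform variable, plus a term independent of that variable. So, with probability at least $1-1/(2n)$, a replacement retains at least a fraction $1/(2n)$ of the absolute value. With probability at least $1/2$, we therefore have

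$$u(\ell_1\cdots\ell_n)^2\ge(4n^2p)^{-n}\sum_\omega u(X^\omega)^2.\tag{20}$$

We use two known facts. Sets defined by one polynomial inequality of degree $d$, with $s$ real parameters, have VC dimension $O(s\log(2d))$ (Goldberg & Jerrum, 1995). For a family of VC dimension $v$, some $O(v+1)$ points meet every member of probability at least $1/2$ (Blumer et al., 1989).

In (20), the parameters $(Z,\Omega)$ number $(p+1)D^2$, and the degree is $O(n)$. Hence there is a fixed collection of $p^{O(c)}$ products $\ell_1\cdots\ell_n$ such that, for every $(Z,\Omega)$, one of them satisfies (20).

We next choose $\tau$. For given forms, let $g(\tau)=\operatorname{Tr}(\Omega^T\chi(Z))$. The term of lowest possible order in its Taylor series is $(-\tau)^nu(\ell_1\cdots\ell_n)$.

Let $q(\tau)$ be the product of $\det W(z)$ over the positions of the sequence (9). By (7), $qg$ is a polynomial of degree at most $(n+1)(2T+2)\le p$. Also $q(0)=1$, and $|q|\le(1+2\tau)^p\le2$ on the interval $[0,1/(4p)]$.

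By Markov's inequality for polynomials, differentiation increases the maximum of a polynomial of degree at most $p$ on this interval by a factor of at most $8p^3$. In particular, an equally spaced grid of $2p^2+1$ points attains at least half of the maximum. Differentiating $qg$ a total of $n$ times at zero gives

$$|u(\ell_1\cdots\ell_n)|\le4(8p^3)^n\max_{\text{grid}}|g(\tau)|.$$

We take as gadgets all the chosen products, for all $n$, with all grid values of $\tau$. We also include the gadget with $n=0$, for which $\chi=2$. Combining the last inequality with (20), we get, for every monomial of degree $n$ and every $\Omega$,

$$|u(X^\omega)|\le p^{6n+1}\max_b|\operatorname{Tr}(\Omega^T\chi_b(Z))|.$$

By the separating hyperplane theorem, $(X^\omega+(X^\omega)^*)(Z)$ is a combination of the $\chi_b(Z)$ with coefficients of $\ell_1$ norm at most $p^{6n+1}$. Fixing one such combination for each monomial and extending linearly gives (10).

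## B. Derivation of (14) and (15)

In each ladder, eliminate the auxiliary variables and the nodes after $s'$. This leaves self-adjoint matrices $V,V'$ over $\mathcal A$, indexed by $s,\dots,s'$. They differ only in their last diagonal entry, by $\varphi_{s'}-\varphi'_{s'}$.

Let $x$ satisfy $x_s=1$ and $Vx=e_s\varphi_s$, and define $x'$ in the same way. Then

$$x'^*(V-V')x=\varphi_s-\varphi_s'.$$

This is (14), with $U=x_{s'}$ and $U'=x'_{s'}$.

Let $H$ be the matrix of (11) on the nodes $s+1,\dots,k-1$. It is the sum of a noise-free pencil $H^0$ and the diagonal matrix of the $N_{\xi^j}$. We have

$$U=(H^{-1})_{s',s+1}\cdot\tfrac p2X_{\pi_{s+1}}.$$

Fix $z\in\mathcal D$, and let $g_e\le pz_{\pi_e}/2$ be the edge coefficients. This covers both ladders. Let $u=H^0(z)^{-1}e_l$, extended by zero to the nodes $s$ and $k$. By the maximum principle, $0\le u_j\le1$.

The flow $f_e=g_e(u_{e-1}-u_e)$ satisfies $f_k\ge0$, and $f_e=u_e+f_{e+1}$ for $l<e<k$. Hence $f_e\ge u_e$, and so $u_e\le g_eu_{e-1}$. If $z\in Y$, then (12) gives

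$$H^0(z)^{-1}_{jl}\le p^32^{-(j-l)}\quad\text{for all }j,l.$$

For matrices over $\mathcal A$, we use the two submultiplicative norms

$$\sum_{j,l}\|A_{jl}\|\qquad\text{and}\qquad\sum_{j,l}2^{j-l}\|A_{jl}\|_Y.$$

In either norm, the matrix of entrywise suprema of $H^0(z)^{-1}$ over the allowed points has norm at most $k^2p^3\le p^4$. The coefficient matrices of $z_1,\dots,z_p$ in $H^0$ have norms summing to at most $3pk\le p^2$. By (7), $(H^0)^{-1}$ therefore has norm at most

$$\sum_np^{-7n}p^4(p^6)^n\le2p^4.$$

The noise matrix has norm at most $kp^{-6}\le p^{-5}$. A Neumann series then shows that $H^{-1}$ has norm at most $4p^4$. Reading off the entry $(s',s+1)$, and using $\|\frac p2X_i\|\le p$, we obtain (15).

Finally,

$$\varphi_s-1-N_{\xi^s}=\tfrac p2X_{\pi_{s+1}}-\tfrac{p^2}4X_{\pi_{s+1}}(H^{-1})_{s+1,s+1}X_{\pi_{s+1}}.$$

The right-hand side has norm at most $p+4p^6\le p^7$. For $s=tL$, the left-hand side is $\varphi_{tL}-\varphi'_{tL}$.
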